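# A SHORT PROOF THAT MISTAKE-BOUND LEARNING IS HARDER THAN DISTRIBUTION-FREE LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner may receive its examples from an unknown distribution or in an order chosen by an adversary. Avrim Blum proved that, if one-way functions exist, the second situation is strictly harder. Some concept class over $\{0,1\}^n$ is learnable in polynomial time in the distribution-free model but not in the mistake-bound model, even with membership queries.

This paper gives a simpler proof of the full theorem. The concepts are the forward orbits of a single map $f$ whose output is pseudorandom and which discards the end of its input. The orbit of $x$ is the orbit of $f(x)$ with one point added, and an elementary pairing argument shows that this point costs the learner half a mistake. Since $f(x)$ looks like a fresh random starting point, these half mistakes add up. The reduction knows the whole target concept, so membership queries need no reduction of their own.

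**Key words.** Machine learning theory, mistake bounds, membership queries, pseudorandom generators

**AMS subject classifications.** 68Q32, 68Q25, 94A60

## 1. Introduction.

In Valiant's distribution-free (PAC) model [14], a learner draws labeled examples from an unknown distribution and must predict well on further draws. In Littlestone's mistake-bound model [11], it must predict the labels of an adversarial sequence of examples, erring only polynomially often. An efficient learner of the second kind yields one of the first [1]. Blum [3] showed that the converse fails over $\{0,1\}^n$ if one-way functions exist, even when the mistake-bound learner may ask membership queries.

Blum uses the tree of Goldreich, Goldwasser, and Micali [7] to build a long sequence of labeled examples, each of which reveals all later ones. A distribution-free learner computes forward from the earliest positive example it has seen, while an adversary presents the sequence backwards. The lower bound has two parts. First, a hybrid argument along a path of the tree shows that the next label is unpredictable. Second, because this reduction cannot answer membership queries, the proof splits on whether the learner ever queries an unseen member of the sequence, and another hybrid argument along the path rules that out. The later treatments known to us, which concern private learning [5], replicable learning [9], and learning to sample [10], use Blum's class or a modification of it.

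Here we keep Blum's overall plan and his distribution-free learner, but change the class and replace the lower bound. Every string $x$ names a concept, its orbit $c_x=\{x,f(x),f^2(x),\ldots\}$ under one fixed map $f$. Thus
$$c_x=\{x\}\cup c_{f(x)}.$$
The map ignores the last bits of $x$. A learner that has been taken backwards through $c_{f(x)}$ therefore has no information about those bits, whatever its computing power. It is unlikely to query $x$, and it cannot tell $x$ from the string that differs in the last bit. So one more example costs it half a mistake. Cryptography is needed only to say that $f(x)$ looks random when $x$ is, which lets us repeat the step.

This removes both arguments along tree paths, along with the case split on queries. The reduction is handed the name of a concept, runs the learner honestly against it, and counts. As in [3], the conclusion covers randomized and non-uniform learners and holds for almost all concepts in the class.

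The ingredients of $f$ are not new. Its update rule is a binary version of the Megolm ratchet used in encrypted messaging [13]; see [12, 16] for other key generators that can skip ahead. Iterating a generator and reading its outputs in reverse goes back to M. Blum and Micali [4] and Yao [15], and analyzing such an iteration one step at a time is standard for forward-secure generators [2]. The contribution here is to take all orbits as the concepts, and the resulting proof in Section 4.

## 2. Models, notation, and background.

A *concept* is a subset of $\{0,1\}^n$, and the *label* of an example says whether it belongs to the target concept. Our concepts have $n$-bit descriptions, so a bound polynomial in $n$ and the size of the target is just a polynomial in $n$.

A class is *learnable in the distribution-free model* if some algorithm does the following for every target, every distribution $\mathcal D$ on examples, and all $\varepsilon,\delta\in(0,1)$. Given labeled samples from $\mathcal D$ and time polynomial in $n,1/\varepsilon,1/\delta$, it outputs a polynomial-time evaluable hypothesis that, with probability at least $1-\delta$, has error at most $\varepsilon$ under $\mathcal D$.

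An *on-line learner* works in stages, each taking polynomial time. (We allow this time to depend polynomially on the number of earlier stages as well.) In a stage it either makes a *membership query*, obtaining the label of a string of its choice, or requests an example, predicts its label, and is told the truth. Its *cost* is the number of its queries plus the number of its wrong predictions. A class is *learnable in the mistake-bound model with membership queries* if some on-line learner has polynomially bounded cost for all targets and all sequences of examples. The plain mistake-bound model is the special case with no queries.

We write $\circ$ for concatenation. A function is *negligible* if its absolute value is eventually below every inverse polynomial. Two families of random strings are *indistinguishable* if, for every probabilistic polynomial-time algorithm, their acceptance probabilities differ negligibly. As in [3], the algorithms in hardness assumptions and hardness conclusions may be non-uniform. We use one outside result, the same one on which [3] rests.

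**FACT** (Håstad, Impagliazzo, Levin, and Luby [8]). *If one-way functions exist, then for every polynomial $\ell(k)>k$ there is a polynomial-time map $G$ from $k$-bit strings to $\ell(k)$-bit strings such that, for uniform $s$, the string $G(s)$ is indistinguishable from uniform.*

The Fact is often stated for $\ell(k)=2k$, and the extension is textbook [6, §3.3]. Given a length-doubling generator $g(s)=g_0(s)\circ g_1(s)$, put $H_1(s)=s$ and $H_{r+1}(s)=g_0(s)\circ H_r(g_1(s))$. Replacing the outputs of $g$ by uniform strings, one call at a time from the first, makes $H_r(s)$ uniform in $r-1$ undetectable steps.

Throughout, $n\ge4$ and $k=\lfloor\sqrt n\rfloor-1$. We take $\ell(k)=(k+2)^2>n$ and fix such a $G$.

## 3. A class of orbits to separate the models.

Parse each $x\in\{0,1\}^n$ as
$$x=i\circ w_1\circ\cdots\circ w_k\circ\tau .$$
The *counter* $i=i_1\cdots i_k$ is a $k$-bit number, most significant bit first. Each *block* $w_j$ has $k$ bits. The *tail* $\tau$ consists of the remaining $n-k-k^2\ge k+1$ bits.

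**DEFINITION 1.** *For a position $j$ with $i_j=0$, let $J_j(x)$ be the first $n$ bits of*
$$i_1\cdots i_{j-1}\,1\,0^{k-j}\;\circ\; w_1\circ\cdots\circ w_{j-1}\circ G(w_j).$$
*Let $f(x)=J_j(x)$, where $j$ is the position of the last $0$ in $i$, and let $f(x)=x$ if $i=1^k$. The class $\mathcal C$ consists of the orbits*
$$c_x=\{x,f(x),f^2(x),\ldots\},\qquad x\in\{0,1\}^n.$$

Informally, $f$ is an odometer. It adds one to the counter, and if the carry stops at position $j$, it overwrites block $j$ and everything after it with bits generated from block $j$. Hence $c_x$ has exactly one element for each counter value from $i$ to $1^k$. Also, unless $i=1^k$, the string $f(x)$ does not depend on the tail of $x$.

| | counter | block 1 | block 2 | block 3 | tail | source of bold entries |
|---|---|---|---|---|---|---|
| $x$ | 000 | $w_1$ | $w_2$ | $w_3$ | $\tau$ | |
| $f(x)$ | 001 | $w_1$ | $w_2$ | $\mathbf{a_3}$ | $\mathbf{a_4}$ | $G(w_3)$ |
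| $f^2(x)$ | 010 | $w_1$ | $\mathbf{b_2}$ | $\mathbf{b_3}$ | $\mathbf{b_4}$ | $G(w_2)$ |
| $f^3(x)$ | 011 | $w_1$ | $b_2$ | $\mathbf{d_3}$ | $\mathbf{d_4}$ | $G(b_3)$ |
| $f^4(x)$ | 100 | $\mathbf{e_1}$ | $\mathbf{e_2}$ | $\mathbf{e_3}$ | $\mathbf{e_4}$ | $G(w_1)$ |

FIG. 1. *The start of an orbit for $k=3$. The last row is $J_1(x)$, so it can be computed directly from the first.*

The following algorithm decides whether $y\in c_x$ in polynomial time.

> **Algorithm Member**$(x,y)$
>
> 1. While the counter of $x$ is smaller than that of $y$, replace $x$ by $J_j(x)$, where $j$ is the first position at which the counters differ.
> 2. Accept if and only if $x=y$.

To verify it, note that $J_j(x)\in c_x$ whenever $i_j=0$. Indeed, until the counter reaches $i_1\cdots i_{j-1}01^{k-j}$, iterating $f$ applies only maps $J_l$ with $l>j$. These preserve the first $j$ counter bits and the first $j$ blocks. The next step applies $J_j$, which reads nothing else, and so produces $J_j(x)$.

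The loop therefore stays in the orbit. Each round lengthens the common prefix of the two counters without overshooting. Within $k$ rounds it reaches the element of the orbit that has the counter of $y$, if there is one.

**THEOREM 3.1.** *The class $\mathcal C$ is learnable in the distribution-free model.*

*Proof.* We use Blum's argument. Draw $m=\lceil\frac1\varepsilon\ln\frac1\delta\rceil$ examples. Output $c_y$, where $y$ is the positive example with the smallest counter, or the empty set if no example is positive. Algorithm Member evaluates this hypothesis.

The hypothesis errs only on elements of the target orbit, so we are done if the orbit has probability less than $\varepsilon$. Otherwise let $S$ be its shortest initial segment of probability at least $\varepsilon$. The sample misses $S$ with probability at most $(1-\varepsilon)^m\le\delta$. If it meets $S$, then $y\in S$. The errors are then the elements preceding $y$, which form a shorter initial segment and so have probability less than $\varepsilon$. □

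## 4. Forcing mistakes despite membership queries.

Fix an on-line learner $L$, possibly randomized, and a positive integer-valued polynomial $B=B(n)$. Let $\gamma(x)$ be the infimum, over finite sequences of examples, of the probability that the cost of $L$ on target $c_x$ stays below $B$. Let $\gamma$ be the average of $\gamma(x)$ over $x\in\{0,1\}^n$. For deterministic $L$, this is the fraction of concepts that $L$ learns at cost below $B$.

**THEOREM 4.1.** *For every $L$ and $B$, the quantity $\gamma$ is negligible. In particular, $\mathcal C$ is not learnable in the mistake-bound model, with or without membership queries.*

The second assertion follows because a learner of cost at most $P(n)$ has $\gamma=1$ for $B=P+1$. Even a learner of expected cost at most $P(n)$ has $\gamma\ge\frac12$ for $B=2P+1$.

Write $x^*$ for $x$ with its last bit set to $0$. Let $R_t(x)$ be the run of $L$ on target $c_x$ with the $t$ examples
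$$f^{t-1}(x)^*,\ \ldots,\ f(x)^*,\ x^*,$$
in this order. All labels and query answers are truthful. The run stops when the last label is revealed, or earlier if the cost reaches $B$. Let $M_t(x)\in[0,B]$ be its cost, with $M_0=0$. Below, probabilities and expectations are over uniform $x$ and the coins of $L$.

We need two lemmas. The first does not mention learning, and the second uses no cryptography.

**LEMMA 4.2.** *For uniform $x$, the string $f(x)$ is indistinguishable from uniform.*

**LEMMA 4.3.** *For every $t\ge0$,*
$$\mathbf E\,M_{t+1}(x)\ \ge\ \mathbf E\,M_t(f(x))+\frac\gamma2-(B+1)^2\,2^{-k}.$$

*Proof of Theorem 4.1 (assuming the lemmas).* Let $T=T(n)$ be any positive integer-valued polynomial. Consider the test that, on input $z$, picks $t\in\{0,\ldots,T-1\}$ uniformly, carries out $R_t(z)$, and accepts with probability $M_t(z)/B$. It runs in polynomial time, since Algorithm Member supplies every label and query answer from $z$. By Lemma 4.2, its advantage
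$$\nu=\frac1{TB}\sum_{t=0}^{T-1}\bigl(\mathbf E\,M_t(x)-\mathbf E\,M_t(f(x))\bigr)$$
is negligible. Summing Lemma 4.3 over $t$ gives
$$B\ \ge\ \mathbf E\,M_T(x)\ =\ \sum_{t=0}^{T-1}\bigl(\mathbf E\,M_{t+1}(x)-\mathbf E\,M_t(x)\bigr)\ \ge\ T\Bigl(\frac\gamma2-(B+1)^22^{-k}-B\nu\Bigr).$$
So $\gamma$ is at most $2B/T$ plus a negligible term. Since $T$ was arbitrary, $\gamma$ is negligible. □

*Proof of Lemma 4.2.* In forming $f(x)$, the uniform block $w_j$ is used only as the input to $G$. Replacing $G(w_j)$ by a uniform string is therefore undetectable: a test for $G$ can choose the rest of $x$ itself and insert its challenge in place of $G(w_j)$. (If $i=1^k$, it just uses $x$.) After the replacement we have the counter $\min(i+1,2^k-1)$ followed by independent uniform bits. This is within statistical distance $2^{-k}$ of uniform. □

*Proof of Lemma 4.3.* Fix the coins of $L$ and all of $x$ except its tail, and suppose the counter is not $1^k$. This determines $y=f(x)$. Carry out $R_t(y)$, and let it continue until $L$ requests a further example or its cost reaches $B$. The set $Q$ of strings queried in this extended run has at most $B$ elements and does not depend on the tail.

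Let $x'$ be $x$ with its last bit flipped. Call $x$ *hidden* if its counter is not $1^k$ and neither $x$ nor $x'$ lies in $Q$. For fixed coins, the hidden strings come in pairs $\{x,x'\}$. Since the tail has at least $k+1$ bits, $x$ fails to be hidden with probability at most
$$\eta=2^{-k}+2B\cdot2^{-(k+1)}=(B+1)2^{-k}.$$

Suppose $x$ is hidden. We have $c_x=c_y\cup\{x\}$ and $c_{x'}=c_y\cup\{x'\}$. Neither added point is queried in the extended run. Neither is an example of that run or an element of $c_y$, because all of those have larger counters. Hence $R_{t+1}(x)$ and $R_{t+1}(x')$ both begin with the extended run, which already costs at least $M_t(y)$.

Either both runs stop there, or both reach the last example $x^*=(x')^*$ and make the same prediction on it. In the second case exactly one of them errs, because $x^*$ belongs to exactly one of $c_x$ and $c_{x'}$. Averaging over the pairs,
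$$\mathbf E\,M_{t+1}(x)\ \ge\ \mathbf E\bigl[M_t(f(x))\cdot\mathbf 1_{x\text{ hidden}}\bigr]+\tfrac12\Pr\bigl[x\text{ is hidden and }R_{t+1}(x)\text{ reaches its last example}\bigr].$$
The first term is at least $\mathbf E\,M_t(f(x))-B\eta$. A run whose cost stays below $B$ reaches its last example, so the second term is at least $(\gamma-\eta)/2$. The total loss is at most $(B+1)\eta=(B+1)^22^{-k}$. □

Theorems 3.1 and 4.1 give Blum's theorem: *if one-way functions exist, there is a concept class over $\{0,1\}^n$ that is learnable in polynomial time in the distribution-free model but not in the mistake-bound model, even with membership queries.*

## 5. Conclusion.

When every final segment of a concept is again a concept, the lower bound can be proved by adding one point at a time. The two halves of the separation then use different features of $f$. Distribution-free learning uses the ability to jump ahead. Hardness comes from the discarded tail and the pseudorandom output, and uses jumps only to evaluate the target.

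The proof did not need Blum's auxiliary object, a sequence that allows jumps forward but cannot be computed backward. The orbits supply one nonetheless. Let $\sigma_0$ have counter $0$ and be otherwise uniform, and put $\sigma_i=f^i(\sigma_0)$ for $i<2^k$. Each $\sigma_i$ is reached by at most $k$ jumps at positions determined by $i$. Making the replacement of Lemma 4.2 once per jump shows that $\sigma_i$ is pseudorandom apart from its counter. An algorithm that found an earlier term from $\sigma_i$ could jump forward and so recover $\sigma_{i-1}$ from $f(\sigma_{i-1})$. With a truly uniform tail this succeeds with probability at most $2^{-k-1}$, so here it succeeds with negligible probability.

Like Blum's class, $\mathcal C$ is artificial and rests on one-way functions. We have not addressed his questions of whether a natural class, or a weaker assumption, can separate the two models.
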